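# The Price of Non-Degradation: Sharp Bounds for Causal Dual-Expert Routing under Gaussian Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

A dual-expert simulator should lose little against its diffusion expert when its Hamiltonian expert is wrong, and be nearly exact when that expert is right. We quantify the conflict between these goals for causal predictors of a $d$-dimensional state component. Diffusion errors are modeled as centered, isotropic, stationary Gaussian, with known and absolutely summable correlations. Expected total squared error may exceed that of diffusion by at most $\varepsilon$ on every trajectory. The *price* is the least total error then attainable when the Hamiltonian rollout is exact. For long windows and small $\varepsilon$, we determine it up to an additive constant for every $d\ge2$. In the plane it is $2\log^*(1/\varepsilon)$ for independent errors, $\log\log(1/\varepsilon)/\log(1/|\rho|)$ for Markov errors with correlation $\rho\ne0$, and bounded for every other correlation sequence. For $d\ge3$ it is always bounded. For scalar components with independent errors it is $\log_2\log(1/\varepsilon)$. With independent errors, an explicit convex gate attains the price as a regret bound on all trajectories. At zero tolerance, a rank condition on the temporal covariance decides whether any causal improvement exists.

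## 1 Introduction

HamiFormer (Huang et al., 2026) mixes a whole-window diffusion prediction with a residual-corrected Hamiltonian prediction. Its router moves forward in physical time and gates each object's position and momentum separately. The accompanying finite-window bound has the form $V_L+C_D(L)U_D$, where $U_D$ bounds the diffusion error and $V_L$ collects the other errors. This bound does not prevent the mixture from being worse than diffusion alone. Huang et al. address that risk with training penalties for componentwise degradation.

We ask how far such a bound can be improved toward the error of the better expert. The router never sees the true state, so it must judge the Hamiltonian expert from the disagreement between candidates. We study this question in a Gaussian model of the diffusion error, allowing the Hamiltonian expert to be arbitrarily wrong.

Exponential weighting gives a benchmark. With independent errors, it keeps the degradation below $\varepsilon$ and loses $O(\log(1/\varepsilon))$ against the Hamiltonian expert. This is far from optimal. In the plane, risking $\varepsilon$ at one edge earns about $1/\log(1/\varepsilon)$ when the experts agree, and those earnings can be risked at the next edge. The number of edges needed to reach a constant budget is an iterated logarithm. We prove that no causal predictor is faster by more than a constant number of edges.

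Temporal correlation changes the answer in both directions. Markov errors slow the growth of the budget to a geometric rate. Any other stationary correlation lets a planar predictor earn a budget at no risk.

The paper makes three contributions within this model:

- We prove lower and upper bounds on the price that match up to an additive constant. They cover all summable stationary correlations for $d\ge2$, and all except those of Hankel rank two for $d=1$.
- For independent errors, we construct a convex gate with an optimal additive regret term and leading constant one. It permits mixed-state feedback, provided each Hamiltonian candidate uses only earlier observations.
- For any nonsingular temporal covariance, we characterize when diffusion can be improved causally with no degradation.

## 2 Related Work

**Shrinkage and restricted risk.** A single Gaussian observation is admissible for its mean exactly in dimensions one and two (Stein, 1956; James and Stein, 1961). Brown (1971) connected this threshold to recurrence. Hodges and Lehmann (1952), Bickel (1983), and Brown and Low (1996) study how well an estimator can do at a point under constraints on its risk elsewhere. Our lower bounds use the differential-inequality method of Hodges and Lehmann (1951) with classical cutoff functions.

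**Shrinkage along time.** The closest earlier work is the James–Stein state filter of Manton, Krishnamurthy and Poor (1998). It shrinks each observation toward an uncertain model prediction, using the Stein effect in dimension at least three. Greenshtein, Mansura and Ritov (2014) give asymptotic empirical Bayes improvements of sequential filters. Privault and Réveillac (2008) obtain Stein estimators for Gaussian processes, but these anticipate the future. We have not found the rates or the causal rank criterion below in earlier work.

**Aggregation with a protected expert.** Unequal regret guarantees are well studied when losses are observed (Even-Dar et al., 2008; Kapralov and Panigrahy, 2011; Zhang and Ramdas, 2026). Here losses are never observed. Our final stage is a sequential form of exponential weighting with Stein's unbiased risk estimate (Stein, 1981; Leung and Barron, 2006). Reinvesting an error budget also appears in alpha-investing (Foster and Stine, 2008).

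## 3 Safe Routing

### 3.1 States, experts, and the error model

Consider one gated component $z_k\in\mathbb R^d$ over edges $k=1,\dots,L$. In units of the error standard deviation, the diffusion candidates are
$$D_k=z_k+\xi_k,\qquad \operatorname{Cov}(\xi_j,\xi_k)=\Sigma_{jk}I_d .$$
The errors are centered and jointly Gaussian. The matrix $\Sigma$ is known and positive definite, with unit diagonal.

Let $y_k$ be the deterministic rollout of the Hamiltonian expert alone. Put $X_k=D_k-y_k$ and $\theta_k=z_k-y_k$. The model error $\theta\in(\mathbb R^d)^L$ is unknown and unrestricted.

A predictor is *causal* if
$$\hat z_k=D_k+\gamma_k(X_1,\dots,X_k)$$
for measurable functions $\gamma_k$. This includes recurrent gates, residuals, and feedback built from the candidates seen so far. Independent randomization cannot lower the error, by Jensen's inequality. The same holds for observations of other components with independent errors, once their true trajectories are fixed.

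### 3.2 Non-degradation and its price

Write $R(\theta)=\sum_k\mathbb E_\theta|\hat z_k-z_k|^2$. Diffusion alone has $R\equiv dL$. A causal predictor is *$\varepsilon$-safe* if
$$R(\theta)\le dL+\varepsilon\quad\text{for every }\theta .$$
The price is
$$\Pi_L(\varepsilon)=\inf\{R(0):\text{the predictor is causal and }\varepsilon\text{-safe}\}.$$

We call the errors *summably stationary* if $\Sigma_{jk}=\rho_{|j-k|}$ for the correlation sequence of a stationary process with $\sum_j|\rho_j|<\infty$. Let $r$ be the rank, possibly infinite, of the Hankel matrix $(\rho_{i+j})_{i,j\ge0}$. Then $r=1$ exactly when $\rho_j=\rho^j$ for some $|\rho|<1$. These errors are independent if $\rho=0$ and Markov otherwise.

Logarithms are natural unless marked. The iterated logarithm $\log^*x$ counts the applications of $\log$ needed to bring $x$ to at most one.

### 3.3 A budgeted router for independent errors

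Let $H_k$ be a Hamiltonian candidate depending only on observations before edge $k$. Put $x_k=D_k-H_k$ and
$$\hat z_k=g_kH_k+(1-g_k)D_k .$$
Define $p(x)=(1+|x|^2)^{-2}$ and the following quantities.

| | $\kappa(b)$ | $G_b(x)$ | $T$ |
|---|---|---|---|
| $d=1$ | $\sqrt b$ | $\sqrt{b/(1+x^2)}$ | $\lceil\log_2\log(1/\varepsilon)\rceil$ |
| $d=2$ | $\dfrac1{1+\log(1+1/b)}$ | $\dfrac{\kappa(b(1+\lvert x\rvert^2))}{1+\lvert x\rvert^2}$ | $\log^*(1/\varepsilon)$ |
| $d\ge3$ | $1$ | $\dfrac1{1+\lvert x\rvert^2}$ | $1$ |

**Budget growth.** Start from $w_0=\varepsilon$. For $k\le T$, set
$$g_k=G_{w_{k-1}}(x_k),\qquad w_k=\kappa(w_{k-1})\,p(x_k). \tag{1}$$

**Exponential weighting.** Set $q_T=4\log(w_T/4)$. For $k>T$, set
$$q_k=q_{k-1}+2d-|x_k|^2,\qquad g_k=(1+e^{-q_k/4})^{-1}. \tag{2}$$
All gates lie in $[0,1]$, and the router does not need to know $L$.

### 3.4 Theoretical properties

Proofs appear in Appendix A.

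**Theorem 1 (Price of non-degradation).** Assume summably stationary errors and $(d,r)\ne(1,2)$. For all $L\ge1$ and $0\le\varepsilon\le1/16$,
$$\big|\Pi_L(\varepsilon)-\min\{dL,P(\varepsilon)\}\big|\le C,$$
where $C$ depends only on $d$ and the correlation sequence, and $P$ is as follows.

| Errors | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| Independent | $\log_2\log(1/\varepsilon)$ | $2\log^*(1/\varepsilon)$ | $0$ |
| Markov, $\rho\neq0$ | $\dfrac{\log(1/\varepsilon)}{2\log(1/\lvert\rho\rvert)}$ | $\dfrac{\log\log(1/\varepsilon)}{\log(1/\lvert\rho\rvert)}$ | $0$ |
| $r=2$ | not covered | $0$ | $0$ |
| $r\ge3$ | $0$ | $0$ | $0$ |

The four nonzero entries are read as $+\infty$ at $\varepsilon=0$.

**Theorem 2 (Optimal regret with convex gates).** Assume independent errors and $0\le\varepsilon\le1/16$, with $\varepsilon>0$ if $d\le2$. Let each $H_k$ be square-integrable and depend only on observations before edge $k$. For every trajectory and every $L$, the router (1)–(2) satisfies
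$$\sum_{k\le L}\mathbb E|\hat z_k-z_k|^2\le\min\Big\{dL+\varepsilon,\ \sum_{k\le L}\mathbb E|H_k-z_k|^2+P(\varepsilon)+C_d\Big\}.$$

Taking $H_k=y_k$, Theorem 1 shows that $P(\varepsilon)$ is optimal up to an additive constant whenever $dL\ge P(\varepsilon)$. One may also propagate $H_k$ from the previous mixed state. The comparator is then the sequence of candidates produced along that run.

**Theorem 3 (Causal Stein effect).** For any $\Sigma$ as in Section 3.1, let
$$r(\Sigma)=\max_k\ \operatorname{rank}\,(\Sigma_{ij})_{i\ge k,\ j\le k}.$$
If $d\,r(\Sigma)\le2$, the only $0$-safe predictor is $\hat z=D$, up to null sets. If $d\,r(\Sigma)\ge3$, some causal predictor has $R(\theta)<dL$ for every $\theta$.

## 4 Consequences for Dual-Expert Simulators

**Component dimension.** HamiFormer's gates have $d=2$ on HamiBalls-1 and $d=3$ on HamiBalls-2. Under independent or Markov Gaussian errors, exact non-degradation forces a planar router to discard the Hamiltonian expert. In three dimensions it permits bounded total error on an exact Hamiltonian rollout.

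**Order of averaging.** One penalty of Huang et al. takes the positive part of degradation at each edge. Another averages over time first. The analogous constraints on expected error behave very differently.

**Proposition 4 (Edgewise constraints).** In the model of Section 3.1, suppose $\varepsilon\ge0$ and $\mathbb E_\theta|\hat z_k-z_k|^2\le d+\varepsilon$ for all $k,\theta$. Then
$$R(0)\ge L(d+\varepsilon)e^{-4(d+\varepsilon)}.$$

Thus an edgewise constraint has a price linear in $L$ in every dimension. This is an instance of the constrained-risk argument of Brown and Low (1996).

**Causality.** With independent errors and $dL\ge3$, James–Stein shrinkage of the entire window has $R\le dL$ and $R(0)=2$. The unbounded prices in the first row of Theorem 1 therefore come from causality.

## 5 Conclusion

Under summably stationary Gaussian errors, the price of causal non-degradation is now determined up to an additive constant for every $d\ge2$. For $d=1$ and $r=2$, Theorem 3 gives $\Pi_L(0)=L$, but the rate for positive tolerance remains open.

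The model describes one forward scan and demands safety against unbounded model error. Tokens that reveal later candidates, repeated denoising passes, or a known bound on model error fall outside it. We make no claim that trained diffusion errors are Gaussian. Our constructions for correlated errors use additive corrections as well as gates, and the additive constants are not optimized.

## References

- Bickel, P. J. (1983). Minimax estimation of the mean of a normal distribution subject to doing well at a point. *Recent Advances in Statistics*.
- Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.* 42.
- Brown, L. D., and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* 24.
- Even-Dar, E., Kearns, M., Mansour, Y., and Wortman, J. (2008). Regret to the best vs. regret to the average. *Machine Learning* 72.
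- Foster, D. P., and Stine, R. A. (2008). α-investing: a procedure for sequential control of expected false discoveries. *J. R. Stat. Soc. B* 70.
- Greenshtein, E., Mansura, A., and Ritov, Y. (2014). Empirical Bayes improvement of Kalman filter type of estimators. arXiv:1406.1000.
- Hodges, J. L., and Lehmann, E. L. (1951). Some applications of the Cramér–Rao inequality. *Second Berkeley Symposium*.
- Hodges, J. L., and Lehmann, E. L. (1952). The use of previous experience in reaching statistical decisions. *Ann. Math. Statist.* 23.
- Huang, H., Liu, X., Wang, S., Ma, J., and Cui, S. (2026). HamiFormer: Dual-expert diffusion fields with affine symplectic maps. arXiv:2609.32838.
- James, W., and Stein, C. (1961). Estimation with quadratic loss. *Fourth Berkeley Symposium*.
- Kapralov, M., and Panigrahy, R. (2011). Prediction strategies without loss. *NeurIPS*.
- Leung, G., and Barron, A. R. (2006). Information theory and mixing least-squares regressions. *IEEE Trans. Inf. Theory* 52.
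- Manton, J. H., Krishnamurthy, V., and Poor, H. V. (1998). James–Stein state filtering algorithms. *IEEE Trans. Signal Process.* 46.
- Privault, N., and Réveillac, A. (2008). Stein estimation for the drift of Gaussian processes using the Malliavin calculus. *Ann. Statist.* 36.
- Stein, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. *Third Berkeley Symposium*.
- Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9.
- Zhang, Z., and Ramdas, A. (2026). Operationalizing Stein's method for online linear optimization: CLT-based optimal tradeoffs. arXiv:2602.06545.

# Supplementary Material

## A Proofs

Constants $C$ may change between occurrences. They depend on $d$ and the correlations, but not on $L$, $\varepsilon$, or the predictor. In Appendix A.2 they may depend on the given matrix $\Sigma$.

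### A.1 Risk identities and test functions

Define
$$\Delta_k(\theta)=\mathbb E_\theta|\hat z_k-z_k|^2-d,\qquad V_k(\theta)=\mathbb E_\theta|\gamma_k|^2,\qquad \beta_k(\theta)=\mathbb E_\theta\gamma_k .$$
These depend only on $\theta_1,\dots,\theta_k$. For a safe predictor, $V_k$ is bounded and $\beta_k$ is smooth.

Let $\nabla_k$ and $\operatorname{div}_k$ denote differentiation in $t\in\mathbb R^d$ along the shift that adds $\Sigma_{jk}t$ to the $j$th argument, for every $j$. Differentiating the Gaussian density gives
$$\Delta_k=V_k+2\mathbb E_\theta\langle\gamma_k,\xi_k\rangle=V_k+2\operatorname{div}_k\beta_k . \tag{A.1}$$
In particular,
$$-\Delta_k(0)\le2\sqrt{dV_k(0)}. \tag{A.2}$$

Our constructions are smooth along this shift, with polynomially bounded values and derivatives. For them, Gaussian integration by parts gives Stein's identity
$$\Delta_k=\mathbb E_\theta s_k,\qquad s_k=2\operatorname{div}_k\gamma_k+|\gamma_k|^2 . \tag{A.3}$$
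Hence the pointwise inequality $\sum_ks_k\le\varepsilon$ implies safety.

**An integrated inequality.** Let $\theta(t)$ be affine in $t\in\mathbb R^m$. Suppose there are vectors $\tau_1,\dots,\tau_d$ such that $\partial_{\tau_a}\theta_j=\Sigma_{jk}e_a$ for all $j\le k$. Then every compactly supported Lipschitz function $u$ satisfies
$$\int\Delta_ku^2\ge\frac12\int V_ku^2-8\sum_a\int|\partial_{\tau_a}u|^2. \tag{A.4}$$
To see this, integrate (A.1) by parts. Then use $4xy\le x^2/2+8y^2$ and $|\beta_k|^2\le V_k$.

**From an integral to a point.** Suppose $\theta_j(t)=\Sigma_{jk}t$ for $j\le k$. The likelihood ratio of $(X_1,\dots,X_k)$ against $t=0$ is $\exp(t\cdot X_k-|t|^2/2)$. By symmetry and Jensen's inequality, its average over the unit ball is at least $e^{-1/2}$. Therefore
$$V_k(0)\le C\int_{|t|\le1}V_k(\theta(t))\,dt . \tag{A.5}$$

**Cutoffs.** Let $m\in\{1,2\}$ and $0<b\le1/2$, and let $\kappa_m$ be the function $\kappa$ for dimension $m$. There is a compactly supported Lipschitz function $u:\mathbb R^m\to[0,1]$, equal to one on the unit ball, with
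$$\int\big(|\nabla u|^2+bu^2\big)\le C\kappa_m(b). \tag{A.6}$$
For $m=1$, let $u$ fall linearly to zero over a distance $b^{-1/2}$. For $m=2$, take $u=1-4\log|t|/\log(1/b)$ on $1\le|t|\le b^{-1/4}$ and zero beyond. Its two integrals are at most $8\pi/\log(1/b)$ and $\pi\sqrt b$.

### A.2 The causal Stein effect

*Proof of Theorem 3.* Suppose $d\,r(\Sigma)\le2$ and the predictor is $0$-safe. Assume inductively that $\gamma_j=0$ almost everywhere for $j<k$.

Let $U\subset\mathbb R^L$ be spanned by the columns of $\Sigma$ with indices at least $k$. Write $U=U_1\oplus U_0$, where $U_0$ is the kernel of the projection of $U$ onto the first $k$ coordinates. Then $1\le\dim U_1\le r(\Sigma)$.

Restrict $\theta$ to $U\otimes\mathbb R^d$, with linear coordinates $(t,t')$ on the two summands. The variable $t$ has dimension at most two, and $V_k$ does not depend on $t'$. Take $u=u_1(t)u_0(t')$, where $u_1$ satisfies (A.6) and $\int u_0^2=1$. Omit $u_0$ if $U_0=0$.

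Inequality (A.4) applies to every edge $j\ge k$. Summing it and using $\sum_{j\ge k}\Delta_j\le0$ gives
$$\int_{|t|\le1}V_k\le C\Big(\int|\nabla u_1|^2+\int u_1^2\int|\nabla u_0|^2\Big).$$
The first term tends to zero with $b$. For fixed $b$, the second tends to zero as $u_0$ is dilated and renormalized. Thus $V_k$ vanishes somewhere, and $\gamma_k=0$ almost everywhere. This completes the induction.

Conversely, suppose $d\,r(\Sigma)\ge3$. Choose $k$ and an invertible $n\times n$ submatrix $M=\Sigma_{I,J}$ with
$$I\subset[k,L],\qquad J\subset[1,k],\qquad nd\ge3,\qquad n\le3 .$$
Put $Y=(X_j)_{j\in J}$, $N=M^{-\top}$, and $a=\|N\|^{-2}$. Define
$$\Gamma(Y)=-\frac{aY}{1+|Y|^2},\qquad \gamma_i=\sum_{j\in J}N_{ij}\Gamma_j(Y)\quad(i\in I),$$
with all other corrections zero. This predictor is causal.

Since $N^\top M$ is the identity, $\sum_i\operatorname{div}_i\gamma_i=\operatorname{div}_Y\Gamma$. Consequently,
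$$\sum_is_i\le\frac{-2a(nd-2)+a^2\|N\|^2}{1+|Y|^2}\le-\frac a{1+|Y|^2}. \tag{A.7}$$
Taking expectations proves strict improvement. ∎

### A.3 Lower bounds

Throughout this subsection, $d\le2$ and $\varepsilon>0$.

**Lemma A.1 (Gain at one edge).** Suppose $L=1$ and $\Delta(t)\le b$ for all $t$, where $0<b\le1/2$. Then
$$-\Delta(0)\le\begin{cases}C\sqrt b\,\log^2(1/b),&d=1,\\[2pt] C/\sqrt{\log(1/b)},&d=2.\end{cases}$$

*Proof.* Equations (A.4) and (A.6) give $\int Vu^2\le C\kappa(b)$. By (A.5), $V(0)\le C\kappa(b)$. For $d=2$, apply (A.2).

For $d=1$, put $f=b-2\beta'$. By (A.1), $f\ge0$ and $-\Delta(0)\le f(0)$. Moreover,
$$\int_{-1}^1f\le\int fu^2=b\int u^2+4\int u\beta u'\le C\sqrt b .$$
The formula $\beta(t)=e^{-t^2/2}\mathbb E_0[\gamma e^{tX}]$ extends $\beta$ to an entire function. By Cauchy–Schwarz, it is bounded by $C$ on $|t|\le4$. The degree-$n$ Taylor polynomial $Q$ of $f$ therefore satisfies $|f-Q|\le C2^{-n}$ on $[-1,1]$.

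Expand $Q$ in Legendre polynomials, which are bounded by one on that interval. This gives
$$f(0)=Q(0)\le(n+1)^2\int_{-1}^1|Q|\le C(n+1)^2\big(\sqrt b+2^{-n}\big).$$
Take $n=\lceil\log_2(1/b)\rceil$. ∎

**Independent errors.** Fix an $\varepsilon$-safe predictor. For any $\theta_1,\dots,\theta_{k-1}$, we have $\sup_{\theta_k}\Delta_k\ge0$. This follows from (A.4) by dilating a fixed test function.

Earlier risks do not depend on $\theta_k$. Downward induction from $L$ therefore shows that every prefix is safe:
$$\sum_{j\le k}\Delta_j(\theta)\le\varepsilon\quad\text{for all }k,\theta .$$

Put $b_k=\varepsilon-\sum_{j\le k}\Delta_j(0)$. When the earlier parameters vanish, $\Delta_k\le b_{k-1}$ for every $\theta_k$. Average $\gamma_k$ over the earlier observations. By Jensen's inequality, the resulting one-edge predictor has no larger risk at any $\theta_k$. Lemma A.1 thus bounds $b_k-b_{k-1}$ in terms of any $b\in(0,1/2]$ with $b\ge b_{k-1}$.

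For $d=1$, let $B(m)=e^{\sqrt m-m}$. For large $m$,
$$B(m)+Cm^2\sqrt{B(m)}\le B(m/2),$$
because $\sqrt{m/2}-\sqrt m/2$ dominates $\log m$. Starting from $m=\log(1/\varepsilon)$, we may halve $m$ at each edge while it remains large. Hence $b_k\le1$ for $k\le\log_2\log(1/\varepsilon)-C$.

For $d=2$ and large $v$, the bound $b_{k-1}\le v^{-1/4}$ implies
$$b_k\le v^{-1/4}+C(\log v)^{-1/2}\le(\log v)^{-1/4}.$$
Starting from $v=1/\varepsilon$, we obtain $b_k\le1$ for $k\le\log^*(1/\varepsilon)-C$.

The error on the first $k$ edges at $\theta=0$ equals $dk+\varepsilon-b_k$. Choosing the largest permitted $k\le L$ gives $R(0)\ge\min\{dL,P(\varepsilon)\}-C$.

**Markov errors.** Consider the family $\theta_j(t)=\rho^{-j}t$. At edge $k$, inequality (A.4) applies with $\tau_a=\rho^ke_a$. Sum over all edges and use (A.6) with $b=\varepsilon$:
$$\frac12\sum_k\int V_ku^2\le\varepsilon\int u^2+8\sum_k\rho^{2k}\int|\nabla u|^2\le C\kappa(\varepsilon).$$
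Apply (A.5) in the variable $\rho^{-k}t$. This gives
$$V_k(0)\le C\kappa(\varepsilon)|\rho|^{-kd}.$$
By (A.2), the gains $-\Delta_k(0)$ are bounded by a geometric sequence. Their sum is at most $C$ over all edges
$$k\le T_*:=\frac{\log(1/\kappa(\varepsilon))}{d\log(1/|\rho|)}.$$
Since $dT_*=P(\varepsilon)+O(1)$, we again obtain $R(0)\ge\min\{dL,P(\varepsilon)\}-C$.

### A.4 The budgeted router

**Lemma A.2 (Budget growth).** Let $0<b\le1$, with $b=0$ also allowed when $d\ge3$. The field $\gamma(x)=-G_b(x)x$ satisfies
$$2\operatorname{div}\gamma+|\gamma|^2\le b-\kappa(b)p(x).$$

*Proof.* Put $v=1+|x|^2$. For $d=1$, the left side is $-2\sqrt b\,v^{-3/2}+bx^2/v$. For $d\ge3$, it is at most $(5-2d)/v\le-1/v$.

For $d=2$, put $m(v)=\kappa(bv)$, so that $m'=m^2/[v(1+bv)]$. The left side equals
$$-\frac{4m}{v^2}+\frac{(v-1)m^2}{v^2}\Big(1-\frac4{1+bv}\Big).$$
The last term is nonpositive if $bv\le3$. Otherwise it is at most $1/v\le b$. Finally, $m\ge\kappa(b)$. ∎

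*Proof of Theorem 2.* Conditional on the past, $x_k$ is Gaussian with mean $z_k-H_k$ and identity covariance. Identity (A.3) therefore applies conditionally to $\gamma_k=-g_kx_k$.

For $k\le T$, Lemma A.2 gives $s_k\le w_{k-1}-w_k$. This proves both bounds when $L\le T$, since $dT\le P(\varepsilon)+d$.

For $k>T$, let $\psi(q)=4\log(1+e^{q/4})$. Then $g_k=\psi'(q_k)$ and $4\psi''=\psi'(1-\psi')$. Differentiation and convexity give
$$s_k=-g_k(2d-|x_k|^2)\le\psi(q_{k-1})-\psi(q_k).$$
Since $\psi(q_T)\le w_T$,
$$\sum_{k\le L}s_k\le\varepsilon-\psi(q_L).$$
The inequality $\psi\ge0$ proves safety.

Put $E_k=\mathbb E|H_k-z_k|^2$ and $u_k=\mathbb E\log(1/w_k)$. Using $\psi(q)\ge q$ and $\mathbb E|x_k|^2=d+E_k$ instead, we get
$$\sum_{k\le L}\mathbb E|\hat z_k-z_k|^2\le dT+\sum_{k=T+1}^LE_k+4u_T+C. \tag{A.8}$$

It remains to bound $u_T$. Jensen's inequality gives
$$\mathbb E\log(1/p(x_k))\le2\log(1+d+E_k)\le C+E_k/8 .$$
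Hence $u_1\le C+E_1/8$ for $d\ge3$. For $d\le2$,
$$u_k\le f(u_{k-1})+E_k/8,\qquad f(u)=\begin{cases}u/2+C,&d=1,\\ \log(2+u)+C,&d=2.\end{cases}$$
Both maps are increasing and $1$-Lipschitz on $[0,\infty)$, so
$$u_T\le f^{\circ T}(\log(1/\varepsilon))+\frac18\sum_{k\le T}E_k .$$

For $d=1$, the iterate is bounded because $2^{-T}\log(1/\varepsilon)\le1$. For $d=2$, choose a constant $A$ so large that
$$f(Av)\le A\max\{1,\log v\}\quad\text{for all }v\ge1 .$$
Starting from $v=1/\varepsilon$, the iterate is at most $A$ after $\log^*(1/\varepsilon)$ steps. Substitution in (A.8) finishes the proof. ∎

### A.5 Upper bounds for correlated errors

We first show that a budget of constant size suffices for every summable correlation sequence.

**Lemma A.3 (Completion).** Assume summably stationary errors. Suppose causal corrections on the first $T$ edges obey (A.3) and
$$\sum_{k\le T}s_k\le\varepsilon-a\Big(1+\sum_{j\in J}|X_j|^2\Big)^{-2}.$$
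Here $J\subset[1,T]$ has at most three elements, and $a=a(X_1,\dots,X_T)\in(0,1]$. Suppose also that $\mathbb E_0(1/a)\le C$ and that $a$ is invariant under the shift defining $\nabla_k$ for every $k>T$. Then these corrections extend to an $\varepsilon$-safe predictor with $R(0)\le dT+\varepsilon+C$ for every $L\ge T$.

*Proof.* Put
$$\Lambda=\sum_{j\in\mathbb Z}|\rho_{|j|}|,\qquad \lambda=\frac1{12\Lambda^{3/2}},\qquad \psi(q)=\lambda^{-1}\log(1+e^{\lambda q}).$$
Choose a constant $c\in(0,1]$ with $ce^{-\lambda x}/\lambda\le(1+x)^{-2}$ for all $x\ge0$. Set
$$q_*=\lambda^{-1}\log(ca),\qquad q_T=q_*-\sum_{j\in J}|X_j|^2 .$$
Then $\sum_{k\le T}s_k+\psi(q_T)\le\varepsilon$.

For $k>T$, let $J_k=J\cup\{T+1,\dots,k\}$ and define
$$S_k=\sum_{j\in J_k}|\rho_{k-j}|\,|X_j|^2,\qquad q_k=q_{k-1}+2d-|X_k|^2-\frac{S_k}{2\Lambda}.$$
Use the gate $g_k=\psi'(q_k)$, so that $\gamma_k=-g_kX_k$. Summing the increments gives
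$$q_k=q_*+2d(k-T)-\sum_{j\in J_k}\omega_{kj}|X_j|^2, \tag{A.9}$$
with deterministic weights $1\le\omega_{kj}\le3/2$.

Since $\nabla_kq_*=0$, Cauchy–Schwarz gives $|\nabla_kq_k|\le3\sqrt{\Lambda S_k}$. Also $|X_k|^2\le S_k$ and $\psi''\le\lambda\psi'$. Therefore
$$
\begin{aligned}
s_k&=-2dg_k-2\psi''(q_k)\,X_k\cdot\nabla_kq_k+g_k^2|X_k|^2\\
&\le-g_k(q_k-q_{k-1})\le\psi(q_{k-1})-\psi(q_k).
\end{aligned}
$$
Telescoping proves safety.

Now let $\theta=0$. Fix $\mu>0$ with $3\mu\le\lambda$ and $9\mu\Lambda\le1/7$. Since $1-g_k\le e^{-\mu q_k}$, equation (A.9) gives
$$|\hat z_k-z_k|^2\le|X_k|^2\,e^{-\mu q_*}\exp\Big(\frac{3\mu}2\sum_{j\in J_k}|X_j|^2\Big)e^{-2d\mu(k-T)} .$$
The first two factors have bounded $L^3$ norms.

The principal submatrix $\Sigma_{J_k}$ has trace $|J_k|$ and eigenvalues at most $\Lambda$. Thus the third factor has $L^3$ norm
$$\det(I-9\mu\Sigma_{J_k})^{-d/6}\le\exp\Big(\frac{3d\mu|J_k|}{2(1-9\mu\Lambda)}\Big)\le e^{7d\mu|J_k|/4}.$$
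Hölder's inequality bounds the expected error at edge $k$ by $Ce^{-d\mu(k-T)/4}$, which is summable. The first $T$ edges contribute at most $dT+\varepsilon$. ∎

**The case $dr\ge3$.** Since $\Sigma_{k+i,k-j}=\rho_{i+j}$, the submatrix used in (A.7) exists within a number $T$ of edges depending only on the correlations. Apply Lemma A.3 with $\varepsilon=0$ and the constant budget $\min\{a,1\}$ from (A.7). For $L<T$, use diffusion alone. This proves $\Pi_L(0)\le C$.

**Markov errors with $d\le2$ and $\varepsilon>0$.** Put $Z_k=X_{k-1}-\rho X_k$. This variable is invariant under the shift defining $\nabla_l$ for every $l\ge k$.

We construct a vector field $W(x;\zeta)$ such that
$$2\operatorname{div}_xW=p(\rho x+\zeta)-|\rho|^{-d}p(x),\qquad |W|^2\le K(\zeta)\,p(\rho x+\zeta), \tag{A.10}$$
where $K(\zeta)=C(1+|\zeta|)^{10}$. With $x_0=-\zeta/\rho$ and $v=x-x_0$, take
$$W=-\frac{|\rho|^{-d}}2\Big[v\int_{|\rho|}^1t^{d-1}p(tv)\,dt+x_0\int_0^1p(x-tx_0)\,dt\Big].$$
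The divergence formula follows from
$$\partial_t\big[t^dp(tv)\big]=\operatorname{div}_v\big[v\,t^{d-1}p(tv)\big],\qquad \partial_tp(x-tx_0)=-\operatorname{div}_x\big[x_0\,p(x-tx_0)\big].$$
For the size bound, use $|v|p(tv)\le C\sqrt{p(v)}$ for $t\ge|\rho|$, together with
$$p(v+h)\le4(1+|h|^2)^2p(v),\qquad p(v)\le p(\rho v)=p(\rho x+\zeta).$$

At the first edge, use Lemma A.2 with $b=\varepsilon$, and put $a_1=\kappa(\varepsilon)$. For $k\ge2$, define
$$m_k=\frac{a_{k-1}}{1+a_{k-1}K(Z_k)},\qquad \gamma_k=m_kW(X_k;Z_k),\qquad a_k=|\rho|^{-d}m_k .$$
The coefficients depend only on $Z_2,\dots,Z_k$, so $\nabla_k$ does not act on them. By (A.10) and $m_k+m_k^2K(Z_k)\le a_{k-1}$,
$$s_k\le a_{k-1}p(X_{k-1})-a_kp(X_k).$$
Hence $\sum_{k\le T}s_k\le\varepsilon-a_Tp(X_T)$.

The reciprocal budgets obey a linear recurrence:
$$\frac1{a_k}=|\rho|^d\Big(\frac1{a_{k-1}}+K(Z_k)\Big).$$
At $\theta=0$, each $Z_k$ has law $N(0,(1-\rho^2)I_d)$. Therefore
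$$\mathbb E_0(1/a_T)\le\frac{|\rho|^{d(T-1)}}{\kappa(\varepsilon)}+C\le C\quad\text{for }T=1+\lceil T_*\rceil .$$
Lemma A.3, with $J=\{T\}$ and $a=\min\{a_T,1\}$, gives $\Pi_L(\varepsilon)\le P(\varepsilon)+C$ for $L\ge T$. For $L<T$, diffusion alone gives the same bound.

### A.6 Remaining statements

*Proof of Theorem 1.* Always $0\le\Pi_L(\varepsilon)\le dL$. Appendix A.5 covers $dr\ge3$.

For $r=1$, $d\le2$, and $\varepsilon>0$, Appendix A.3 gives the lower bounds. The upper bounds follow from Theorem 2 with $H_k=y_k$ for independent errors, and from Appendix A.5 for Markov errors.

For $r=1$, $d\le2$, and $\varepsilon=0$, we have $r(\Sigma)=1$. Theorem 3 then gives $\Pi_L(0)=dL$. ∎

*Proof of Proposition 4.* Fix $k$ and choose $\theta_j=\Sigma_{jk}t$ with $|t|=2\sqrt{d+\varepsilon}$. Put $\delta=\hat z_k-y_k$. The risk constraint gives $|\mathbb E_\theta\delta-t|\le\sqrt{d+\varepsilon}$, so $|\mathbb E_\theta\delta|^2\ge d+\varepsilon$.

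The likelihood ratio against $\theta=0$ has second moment $e^{|t|^2}$. By Cauchy–Schwarz,
$$d+\varepsilon\le e^{4(d+\varepsilon)}\,\mathbb E_0|\delta|^2 .$$
Sum over $k$. ∎
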